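# A BARRIER PROOF OF ZERO DUALITY GAP IN FDMA FADING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro and Giannakis showed that optimal frequency-division multiple access (FDMA) networking has no duality gap when the fading distribution is continuous. We prove this without appealing to Lyapunov's convexity theorem or to a supporting hyperplane. For strictly feasible problems with integrable peak rates, the proof consists of nearly maximizing a logarithmic barrier, reading off the multipliers, and changing the policy on one thin slice of fading states at a time. A second elementary argument covers feasible problems with no strictly feasible point, provided that the rate function and the objective are upper semicontinuous. Examples show that the gap can be positive when both qualifications fail. In either case, the constraint relaxation is also exact if the interference matrix is totally unimodular.

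***Index Terms*—** Wireless networking, Lagrangian duality, fading, barrier methods

## 1. INTRODUCTION

Joint selection of rates, routes, tones and powers in a wireless network is a non-convex problem. The main theorem of [1] says that, under continuous fading, its optimal value nevertheless equals that of its Lagrangian dual. This identity is what justifies designing such networks layer by layer and one fading state at a time.

The proofs known to us follow one plan, which goes back to work on spectrum management [2], [3] and was developed for fading networks in [4], [5]. Lyapunov's theorem [6] shows that the attainable utilities and constraint slacks form a convex set. A hyperplane supports this set, and strict feasibility is customarily invoked to turn its normal into multipliers. Most of the work lies in Lyapunov's theorem, whose standard short proof uses the Banach–Alaoglu and Krein–Milman theorems [7]. Recent extensions [8], [9] sometimes need convexity only of the closure of this set, but they still combine a theorem on vector measures with a separation argument.

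This paper obtains the multipliers from a formula. We nearly maximize the utility plus $\epsilon$ times the sum of the logarithms of the slacks, and set each multiplier to $\epsilon$ divided by its slack. We then cut the fading states into $N$ slices and try a competing policy on each slice in turn. The first-order gains add up to the competitor's advantage in the Lagrangian, while the errors add up to $O(1/N)$. Hence no competitor has an appreciable advantage. For strictly feasible problems with integrable peak rates this is the entire proof. Its only tools are the intermediate value theorem and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le 1/2$.

The theorem in [1] is stated without a constraint qualification, so we also treat feasible problems with no strictly feasible point. For these we assume an upper semicontinuous rate function and objective, and add a closedness lemma, which is proved in full. Section 4.4 shows that some such assumption is necessary.

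The ingredients have a history. The barrier and its multipliers are classical in convex programming [10], [11, Sec. 11.2]. Changing a policy on a small set is the needle variation of optimal control, which was applied to near-optimal controls in [12]. The closest estimate we know is the $O(1/N)$ relaxation gap obtained by randomization in [13] for a smooth function of $N$ small contributions. We have not seen these ideas combined into a proof of the present theorem. The closedness lemma is a known result, and its sources are given in Section 4.2.

## 2. PROBLEM FORMULATION

### 2.1. Optimal FDMA networking

We use the model of [1]. Terminal $T_i$ has neighbors $n(i)$, admits flow $k$ at rate $a_i^k$, forwards it to $T_j$ at rate $r_{ij}^k$, and spends average power $p_i$. Link $(i,j)$ has capacity $c_{ij}$. These variables form a vector $\mathbf x$ confined to a compact box.

The nonnegative gains $h_{ij}^f$, one for each link and each of finitely many tones $f$, form a random vector $\mathbf h\in\mathcal H$. In state $\mathbf h$ the network chooses indicators $\alpha_{ij}^f(\mathbf h)$ and powers $p_{ij}^f(\mathbf h)\in[0,p_{\max}]$. The problem is

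$$P=\sup\ W(\mathbf x),\qquad W(\mathbf x):=\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i),\tag{1}$$

subject to

$$c_{ij}\le \mathrm E\Big[\sum_f\alpha_{ij}^f(\mathbf h)\,C\big(h_{ij}^fp_{ij}^f(\mathbf h)\big)\Big],\qquad p_i\ge \mathrm E\Big[\sum_{j\in n(i)}\sum_f\alpha_{ij}^f(\mathbf h)\,p_{ij}^f(\mathbf h)\Big],\tag{2}$$

$$a_i^k\le\sum_{j\in n(i)}\big(r_{ij}^k-r_{ji}^k\big),\qquad \sum_kr_{ij}^k\le c_{ij},\tag{3}$$

$$\mathbf A\boldsymbol\alpha^f(\mathbf h)\le\mathbf 1,\qquad\alpha_{ij}^f(\mathbf h)\in\{0,1\}.\tag{4}$$

The matrix $\mathbf A$ encodes frequency separation. As usual, no flow constraint is imposed at a flow's destination. This convention matters only in the examples of Section 4.4.

The $U_i^k$ are concave and the $V_i$ are convex, so $W$ is concave and bounded above on the box. It may take the value $-\infty$, as logarithmic utilities do. The rate function $C\ge0$ is Borel and need not be concave. To keep the expectations finite, we assume throughout that *peak rates are integrable*: all the $C(h_{ij}^fp)$ with $0\le p\le p_{\max}$ are bounded by one integrable function of $\mathbf h$. For nondecreasing $C$, this says only that $\mathrm E[C(h_{ij}^fp_{\max})]<\infty$.

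### 2.2. Lagrangian and constraint relaxations

Let $\mathcal U$ be the compact set of indicator and power choices allowed in a single state. A *policy* is a Borel map $\mathbf u:\mathcal H\to\mathcal U$. A *point* is a pair $\mathbf X=(\mathbf x,\mathbf u)$ with $\mathbf x$ in the box and $W(\mathbf x)$ finite. The slacks of the $m$ inequalities in (2) and (3) form a vector

$$\mathbf G(\mathbf X)=\mathbf B\mathbf x+\mathrm E\big[\mathbf F(\mathbf h,\mathbf u(\mathbf h))\big].\tag{5}$$

Here $\mathbf B$ is a fixed matrix, and each entry of $\mathbf F$ is an instantaneous link rate, minus an instantaneous power, or zero. Fix an integrable Borel function $b(\mathbf h)\ge1$ that bounds the absolute values of all these entries for every choice in $\mathcal U$.

A point is *feasible* if $\mathbf G(\mathbf X)\ge\mathbf 0$, and *strictly feasible* if every slack is positive. The Lagrangian, dual function and dual value are

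$$\mathcal L[\mathbf X,\boldsymbol\Lambda]=W(\mathbf x)+\boldsymbol\Lambda^T\mathbf G(\mathbf X),\qquad g[\boldsymbol\Lambda]=\sup_{\mathbf X}\mathcal L[\mathbf X,\boldsymbol\Lambda],\qquad D=\inf_{\boldsymbol\Lambda\ge\mathbf 0}g[\boldsymbol\Lambda].\tag{6}$$

The constraint relaxation allows $\alpha_{ij}^f(\mathbf h)\in[0,1]$ in (4). Its primal value, dual function and dual value are denoted $\tilde P$, $\tilde g$ and $\tilde D$. Since $W(\mathbf x)\le\mathcal L[\mathbf X,\boldsymbol\Lambda]$ for feasible $\mathbf X$ and $\boldsymbol\Lambda\ge\mathbf 0$, we have

$$P\le D,\qquad P\le\tilde P\le\tilde D.\tag{7}$$

## 3. MULTIPLIERS FROM A LOGARITHMIC BARRIER

### 3.1. Slicing the fading states

Give each Borel set $\mathcal B\subseteq\mathcal H$ the *weight* $w(\mathcal B):=\mathrm E[b(\mathbf h)1_{\mathcal B}(\mathbf h)]$, and let $h_1$ be the first entry of $\mathbf h$. If the cumulative distribution function (cdf) of $\mathbf h$ is continuous, no value of $h_1$ has positive probability. The function $t\mapsto w(\mathcal B\cap\{h_1\le t\})$ then rises continuously from $0$ to $w(\mathcal B)$. Cutting where it reaches the multiples of $w(\mathcal B)/N$ proves the following lemma.

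**Lemma 1** *If the channel cdf is continuous, every Borel set of states can be partitioned into $N$ Borel slices of equal weight, for every $N\geq 1$.*

This is our only use of continuity. It would suffice that no single realization of $\mathbf h$ have positive probability, since $h_1$ can be replaced by any real-valued Borel injection of $\mathbf h$.

### 3.2. Changing the policy on one slice

For $\delta\ge0$, let $P_\delta$ be the supremum of $W(\mathbf x)$ over points with $\mathbf G(\mathbf X)\ge-\delta\mathbf 1$. Thus $P_0=P$, which is the case to keep in mind.

**Proposition 1** *Let the channel cdf be continuous and let $\delta\ge0$. If some point has all its slacks greater than $-\delta$, then $D\le P_\delta$.*

**Proof.** Put $s_\ell(\mathbf X):=G_\ell(\mathbf X)+\delta$ and fix $\epsilon>0$. On the nonempty set of points where all $s_\ell$ are positive, define

$$\Phi(\mathbf X):=W(\mathbf x)+\epsilon\sum_{\ell=1}^m\log s_\ell(\mathbf X).$$

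Let $M:=\max_{\mathbf x}\|\mathbf B\mathbf x\|_\infty+w(\mathcal H)$, with the maximum taken over the box. Since $W$ is bounded above and $s_\ell\le M+\delta$, the supremum $\Phi^*$ of $\Phi$ is finite. For the same reason there is a $\kappa>0$ such that $\Phi(\mathbf X)\ge\Phi^*-1$ forces $s_\ell(\mathbf X)\ge\kappa$ for all $\ell$.

Take an integer $N\ge4M/\kappa$ and a point $\mathbf X=(\mathbf x,\mathbf u)$ with $\Phi(\mathbf X)\ge\Phi^*-1/N^2$. Define the multipliers

$$\Lambda_\ell:=\epsilon/s_\ell(\mathbf X).\tag{8}$$

Now let $\mathbf X'=(\mathbf x',\mathbf u')$ be any point, feasible or not. Cut $\mathcal H$ into $N$ slices of equal weight. Let $\mathbf X_n$ consist of the vector $\mathbf x+(\mathbf x'-\mathbf x)/N$ and the policy that follows $\mathbf u'$ on the $n$-th slice and $\mathbf u$ elsewhere. By (5), the increments $\boldsymbol\Delta_n:=\mathbf G(\mathbf X_n)-\mathbf G(\mathbf X)$ satisfy

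$$\sum_{n=1}^N\boldsymbol\Delta_n=\mathbf G(\mathbf X')-\mathbf G(\mathbf X),\qquad\|\boldsymbol\Delta_n\|_\infty\le\frac{2M}N.\tag{9}$$

In passing from $\mathbf X$ to $\mathbf X_n$, each $s_\ell$ is therefore multiplied by a factor $1+t$ with $|t|\le2M/(\kappa N)\le1/2$. In particular, $\Phi(\mathbf X_n)$ is defined. Concavity of $W$ and the inequality $\log(1+t)\ge t-t^2$ give

$$\frac1{N^2}\ \ge\ \Phi(\mathbf X_n)-\Phi(\mathbf X)\ \ge\ \frac{W(\mathbf x')-W(\mathbf x)}N+\boldsymbol\Lambda^T\boldsymbol\Delta_n-\frac{4\epsilon mM^2}{\kappa^2N^2}.$$

Summing over $n$ and using (9), we obtain

$$\mathcal L[\mathbf X',\boldsymbol\Lambda]\le\mathcal L[\mathbf X,\boldsymbol\Lambda]+\frac{1+4\epsilon mM^2/\kappa^2}N.$$

By (8), $\mathcal L[\mathbf X,\boldsymbol\Lambda]\le W(\mathbf x)+m\epsilon\le P_\delta+m\epsilon$. Since $\mathbf X'$ was arbitrary,

$$D\le g[\boldsymbol\Lambda]\le P_\delta+m\epsilon+\frac{1+4\epsilon mM^2/\kappa^2}N.$$

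The constant $\kappa$ does not depend on $N$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

## 4. EXACTNESS OF THE TWO RELAXATIONS

We can now prove Theorem 1 of [1], with its regularity conditions made explicit.

**Theorem 1** *Suppose that problem (1)–(4) is feasible, that peak rates are integrable, and that the channel cdf is continuous. Assume at least one of the following:*

*(a) there is a strictly feasible point;*

*(b) $C$ is upper semicontinuous, and $W$ is upper semicontinuous on the box.*

*Then*

$$P=D.\tag{10}$$

*If $\mathbf A$ is also totally unimodular, then*

$$P=D=\tilde D=\tilde P.\tag{11}$$

*The value $D$ is attained under (a), and the value $P$ is attained under (b).*

Condition (a) is the customary qualification, and it puts no further restriction on $C$. Condition (b) holds for continuous or logarithmic utilities and continuous costs with either rate model of [1]: $C(s)=\log(1+s)$, or a staircase whose modes become available at their thresholds.

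### 4.1. Strictly feasible networks

Under (a), Proposition 1 with $\delta=0$ gives $D\le P$. Together with (7), this proves (10).

For attainment, let $\mathbf X^\circ$ be strictly feasible. The function $g$ is lower semicontinuous, being a supremum of affine functions. The bound $g[\boldsymbol\Lambda]\ge W(\mathbf x^\circ)+\boldsymbol\Lambda^T\mathbf G(\mathbf X^\circ)$ makes its sublevel sets in $\{\boldsymbol\Lambda\ge\mathbf 0\}$ bounded. Hence it has a minimizer. ∎

### 4.2. Networks without a strictly feasible point

Feasibility alone lets us apply Proposition 1 with every $\delta>0$. What remains is to pass to the limit $\delta\to0$, which the next lemma allows.

The lemma is a form of Aumann's compactness theorem [14]. Step (i) of our proof is Olech's lemma [15], and step (ii) is the extreme-point argument for the Shapley–Folkman lemma [16]. The proof is related to Tardella's proof of Lyapunov's theorem [17], and it yields convexity as a by-product. None of it is needed under (a).

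**Lemma 2** *Let the channel cdf be continuous. For each $\mathbf h$, let $\mathcal Z(\mathbf h)\subset\mathbb R^d$ be a closed set whose elements have Euclidean norm at most $\rho\, b(\mathbf h)$, where $\rho$ is a constant. Call a Borel map $\mathbf z$ a selection if $\mathbf z(\mathbf h)\in\mathcal Z(\mathbf h)$ for all $\mathbf h$. Then the set of means $\mathrm E[\mathbf z]$ of selections is closed.*

**Proof.** We may assume that a selection exists. For a Borel set $\mathcal B$, let $R(\mathcal B)$ be the set of vectors $\mathrm E[\mathbf z1_{\mathcal B}]$ over all selections, and let $K(\mathcal B)$ be the convex hull of its closure. The set $K(\mathcal B)$ is compact, and its elements have norm at most $\rho\, w(\mathcal B)$. Selections can be pasted together, so $R$ is additive over disjoint sets. So is $K$, because closures and convex hulls commute with finite sums of bounded sets in $\mathbb R^d$.

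*(i) Every extreme point $\mathbf y$ of $K(\mathcal B)$ belongs to $R(\mathcal B)$.*

Being extreme, $\mathbf y$ lies in the closure of $R(\mathcal B)$. Choose selections with $\mathbf y_n:=\mathrm E[\mathbf z_n1_{\mathcal B}]\to\mathbf y$. For a Borel set $\mathcal S\subseteq\mathcal B$, put $\mathbf v:=\mathrm E[(\mathbf z_{n'}-\mathbf z_n)1_{\mathcal S}]$. Swapping the two selections on $\mathcal S$ shows that $\mathbf y_n+\mathbf v$ and $\mathbf y_{n'}-\mathbf v$ are in $R(\mathcal B)$.

Let $n,n'\to\infty$, with $\mathcal S$ varying arbitrarily. Every limit point $\bar{\mathbf v}$ of the bounded vectors $\mathbf v$ satisfies $\mathbf y\pm\bar{\mathbf v}\in K(\mathcal B)$, and so it is zero. Hence $\mathbf v\to\mathbf 0$ uniformly in $\mathcal S$.

Taking for $\mathcal S$ the part of $\mathcal B$ where a given entry of $\mathbf z_{n'}-\mathbf z_n$ is positive, or negative, shows that $(\mathbf z_n)$ is Cauchy in $L^1(\mathcal B)$. A subsequence converges almost surely on $\mathcal B$, and its limit lies in the closed set $\mathcal Z(\mathbf h)$. Completing the limit by $\mathbf z_1$ elsewhere gives a selection $\mathbf z$ with $\mathrm E[\mathbf z1_{\mathcal B}]=\mathbf y$.

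*(ii) If $\mathbf y\in K(\mathcal B)$, there are a slice $\mathcal S\subseteq\mathcal B$ of weight $w(\mathcal B)/(d+1)$ and a selection $\mathbf z$ with $\mathbf y-\mathrm E[\mathbf z1_{\mathcal S}]\in K(\mathcal B\setminus\mathcal S)$.*

Cut $\mathcal B$ into slices $\mathcal S_0,\dots,\mathcal S_d$ of equal weight. Among the representations $\mathbf y=\sum_j\mathbf y_j$ with $\mathbf y_j\in K(\mathcal S_j)$, choose one that maximizes $\sum_j\|\mathbf y_j\|^2$.

Suppose that no $\mathbf y_j$ is extreme in $K(\mathcal S_j)$. Then $\mathbf y_j\pm\mathbf v_j\in K(\mathcal S_j)$ for some nonzero vectors $\mathbf v_j$. These $d+1$ vectors satisfy a relation $\sum_jt_j\mathbf v_j=\mathbf 0$ with $\max_j|t_j|=1$. Both $(\mathbf y_j+t_j\mathbf v_j)_j$ and $(\mathbf y_j-t_j\mathbf v_j)_j$ are then representations of $\mathbf y$. The average of their sums of squares exceeds the maximum by $\sum_jt_j^2\|\mathbf v_j\|^2>0$, a contradiction. So some $\mathbf y_j$ is extreme, and (i) applies to it.

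*(iii) Every $\mathbf y\in K(\mathcal H)$ is the mean of a selection.*

Apply (ii) to $\mathbf y$, then to the residual vector on the remaining states, and so on. After $n$ rounds the remaining states have weight $(d/(d+1))^nw(\mathcal H)$, and the residual has norm at most $\rho$ times this weight. Paste together the selections on the chosen slices, using any selection on the null set left over. By dominated convergence, the result has mean $\mathbf y$.

Thus $R(\mathcal H)=K(\mathcal H)$, which is closed. ∎

Now assume (b). The value $D$ is finite because $-\infty<P\le D\le g[\mathbf 0]<\infty$. Proposition 1 with $\delta=1/n$ gives points $\mathbf X_n=(\mathbf x_n,\mathbf u_n)$ such that

$$\mathbf G(\mathbf X_n)\ge-\tfrac1n\mathbf 1,\qquad W(\mathbf x_n)\ge D-\tfrac1n.$$

Define

$$\mathcal Z(\mathbf h):=\big\{(\mathbf u,\mathbf v):\ \mathbf u\in\mathcal U,\ -b(\mathbf h)\mathbf 1\le\mathbf v\le\mathbf F(\mathbf h,\mathbf u)\big\}.$$

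This set is closed because each entry of $\mathbf F(\mathbf h,\cdot)$ is upper semicontinuous on $\mathcal U$. It satisfies the norm bound of Lemma 2 because $b\ge1$.

The maps $\mathbf z_n(\mathbf h):=(\mathbf u_n(\mathbf h),\mathbf F(\mathbf h,\mathbf u_n(\mathbf h)))$ are selections. Pass to a subsequence along which $\mathbf x_n\to\mathbf x$ and $\mathrm E[\mathbf z_n]$ converges. By Lemma 2, the latter limit is the mean of a selection $(\mathbf u,\mathbf v)$. Therefore

$$\mathbf G(\mathbf x,\mathbf u)\ge\mathbf B\mathbf x+\mathrm E[\mathbf v]=\lim_n\mathbf G(\mathbf X_n)\ge\mathbf 0,\qquad W(\mathbf x)\ge\limsup_nW(\mathbf x_n)\ge D.$$

In view of (7), the point $(\mathbf x,\mathbf u)$ is optimal and (10) holds. ∎

### 4.3. Totally unimodular networks

Here we follow the argument of [1]. A vertex of the polytope $\{\boldsymbol\alpha:\mathbf A\boldsymbol\alpha\le\mathbf 1,\ \mathbf 0\le\boldsymbol\alpha\le\mathbf 1\}$ solves a nonsingular system with an integer right-hand side, whose rows are rows of $\mathbf A$ or unit vectors. If $\mathbf A$ is totally unimodular, the determinant of this system is $\pm1$. By Cramer's rule, every vertex has entries in $\{0,1\}$.

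Fix $\boldsymbol\Lambda\ge\mathbf 0$ and a point of the relaxed problem. With the powers held fixed, the integrand in the Lagrangian is linear in each $\boldsymbol\alpha^f(\mathbf h)$. Replace $\boldsymbol\alpha^f(\mathbf h)$ by the first vertex, in a fixed ordering, that maximizes this linear function. The new policy is Borel, satisfies (4), and does not lower the Lagrangian. Hence $\tilde g\le g$. Combining this with (7) and (10) gives

$$P\le\tilde P\le\tilde D\le D=P.$$

This proves (11) and completes the proof of Theorem 1. ∎

### 4.4. The need for a qualification

Take two terminals, one tone, and one flow from $T_1$ to $T_2$ with rate $a\in[0,1]$. Let the gains be positive with a continuous cdf, and let $V_i=0$. Set the average power budgets to zero and all other upper bounds to one. If $C(0)=0$, every feasible point has $a=0$, and the all-zero point is feasible.

- Let $C(s)=\log(1+s)$, with integrable peak rates, and let $U(0)=0$ and $U(a)=1$ for $a>0$. This $U$ is concave. Letting $a\downarrow0$ with all other variables zero shows that $g[\boldsymbol\Lambda]\ge1$ for every $\boldsymbol\Lambda$.
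- Let $U(a)=a$, and let $C(0)=0$ and $C(s)=1$ for $s>0$. Set $a=r_{12}=c_{12}=1$ and always transmit from $T_1$ with power $\eta>0$. The only nonzero slack equals $-\eta$. Letting $\eta\downarrow0$ again gives $g[\boldsymbol\Lambda]\ge1$.

In both examples $P=0$ and $D=g[\mathbf 0]=1$, and both values are attained. So the statement in [1] must be read with some qualification, and neither half of (b) can be dropped when (a) fails.

## 5. CONCLUSIONS

We proved the zero duality gap theorem of [1] for continuous fading and integrable peak rates. For strictly feasible networks it follows from the explicit multipliers (8) and a single summation over slices, with no theorem on the range of a vector measure and no separation argument. For the remaining feasible networks, an elementary closedness lemma completes the proof when the rate function and the objective are upper semicontinuous. The barrier argument uses only concavity of the objective, the form (5) of the slacks, and the freedom to change a policy on a thin slice. It therefore applies to other ergodic resource allocation problems with these properties.
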